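\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}[1]{\mathbf{1}\{#1\}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tH}{\widetilde{H}}
\allowdisplaybreaks

\begin{document}

\title{The Age of Information of Uncoordinated Streams in a FCFS Queue: A Universal Lower Bound and the Exact Optimum for a Fixed Packet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Age of Information (AoI) of $N$ sensors that share a first-come first-served (FCFS) server without coordination, meaning that their packet streams are stationary and mutually independent. No stream needs to be Poisson, or even renewal. Our first result is a stochastic lower bound on the AoI that holds in every stable system of this kind. It is a Pollaczek--Khinchine sum stopped, as in the birthday problem, when a stream is drawn for the second time. The bound is the exact AoI distribution if every inter-generation time is at least the sum of the $N$ maximal service times. Second, we solve the AoI minimization problem when all packets have the same constant service time $h$. The minimum of the mean AoI, averaged over the sensors, over all uncoordinated generation processes is $h(N+1+Q(N))/2$, where $Q$ is Ramanujan's function. It is attained only if all sensors are periodic with period $Nh$, so that the server is fully loaded. In the same setting, some common period is at least as good as any given scheme for the worst sensor under every non-decreasing AoI penalty, and on average under every non-decreasing convex penalty. Third, we obtain the exact AoI distribution under finitely many background streams from its counterpart under Poisson background traffic. This requires a window that is no longer than any background inter-generation time and whose worst-case work does not exceed its length.
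\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $N$ sensors that send status updates to their monitors through one server, which handles packets in order of arrival. The {\it Age of Information} (AoI) of a sensor is the time elapsed since the generation of the newest packet that its monitor has received \cite{Kaul2012,Yates2021}. Frequent updates keep a monitor's information fresh, but they also delay the packets of all sensors.

Exact results for this system rely largely on Poisson arrivals, although real sensors tend to be close to periodic. Inoue and Mandjes \cite{IM} removed the Poisson assumption for one {\it tagged} stream. They modeled the remaining {\it background} streams by a Poisson process, found the AoI distribution in the resulting GI+M/GI+GI/1 queue, and proposed a closed-form generation rate. They left open the case of a limited number of background streams, in particular periodic ones with random phases, as in the $N*$D/D/1 queue.

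Behind this lies a design question. The background consists of other sensors, which care about their own AoI. {\it How should all $N$ sensors generate their packets, and what is the smallest AoI that they can achieve?} We consider {\it uncoordinated} sensors: they may agree on their rules in advance, but have no common clock and no feedback. Formally, their streams are stationary and mutually independent, and otherwise arbitrary. Our three main contributions are the following.

\begin{itemize}
\item[$\circ$] We prove a lower bound on the AoI, in the usual stochastic order, for every stable uncoordinated system (Theorem~\ref{thm:bound}). It involves the background streams only through their rates and service time distributions. If all inter-generation times are at least the sum of the $N$ maximal service times, the bound is the exact distribution, whatever the jitter and correlation within the streams. For periodic streams with arbitrary periods, constant service times and total load below one, we bound its error explicitly.

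\item[$\circ$] Our central result answers the design question when all packets have the same constant service time $h$ (Theorem~\ref{thm:opt}). With $A_i$ the AoI of sensor $i$,
\begin{equation}\label{eq:main}
\min\ \frac1N\sum_{i=1}^N\E[A_i]=\frac h2\bigl(N+1+Q(N)\bigr),
\end{equation}
where the minimum is over all uncoordinated systems and
\[
Q(N):=1+\frac{N-1}{N}+\frac{(N-1)(N-2)}{N^2}+\cdots
\]
is Ramanujan's function. The unique minimizer is the $N*$D/D/1 queue at load one. The lack of coordination thus costs exactly $h(Q(N)-1)/2\sim h\sqrt{\pi N/8}$. For non-linear penalties we reduce the problem to the choice of one common period. This holds for the worst sensor under any non-decreasing penalty, and for the average under any non-decreasing convex penalty.

\item[$\circ$] We then let the tagged stream be faster than the background streams. Suppose that each background stream sends at most one packet per window of length $\tau$, and that the worst-case total work in such a window is at most $\tau$. We show that the exact AoI distribution is then the multilinear part, in the background rates, of the distribution under Poisson background traffic (Theorem~\ref{thm:transfer}). Under this window condition, that settles the problem left open in \cite{IM}. For constant service times, a periodic tagged stream and an $N*$D/D/1 background, the mean AoI becomes an explicit finite sum.
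\end{itemize}

Our starting point is the lower bound in \cite[Sec.~V]{IM}, which ignores the earlier packets of the tagged stream. We apply this step recursively. A balance relation expresses the workload through what the packets of each stream find on arrival, and each such packet finds at least the workload caused by the other streams. Independence lets us remove the streams one at a time.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} sets up the model. The three contributions are the subject of Sections~\ref{sec:bound}, \ref{sec:opt} and~\ref{sec:transfer}. Section~\ref{sec:num} gives numerical illustrations, and Section~\ref{sec:conc} discusses what remains open.

\section{Literature overview}\label{sec:lit}

We first discuss {\it AoI analysis}. Multi-source FCFS queues with Poisson input are treated in \cite{Yates2019,Moltafet2020,InoueTakine}. The closest work to ours is \cite{IM}, where one stream is renewal. For periodic sources, \cite{Noroozi} gives network-calculus upper bounds under priority scheduling, and \cite{Chiariotti} analyzes clients with a common period and given offsets.

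On the side of {\it AoI minimization}, regular arrivals have long been known to reduce delay \cite{Hajek}. For a single source, \cite{Talak} shows that periodic generation is the best renewal process if service times are constant or exponential. Multi-source results typically assume a central scheduler \cite{Bedewy}, or tune the rate within a given family of processes \cite{Yates2019,IM,IMR}. Lower bounds for feedback-free operation on a random access channel appear in \cite{Zhu}. We are not aware of an earlier exact optimum over all independent generation processes for a queue shared by two or more sensors.

Finally, we use several ideas from {\it queueing theory}. The waiting time distribution of the $N*$D/D/1 queue is classical and follows from ballot theorems \cite{Takacs,RobertsVirtamo,Humblet}. For identical periodic streams, the equality case of Theorem~\ref{thm:bound} is a form of that result. The function $Q$ likewise appears in the closely related analysis of linear probing \cite{Knuth}. What is new in \eqref{eq:main} is therefore that no other uncoordinated system does as well. For periodic streams with different periods, upper bounds are given in \cite{RobertsVirtamo,Tabatabaee}. Our balance relation is Tak\'acs' formula for stationary input \cite{BB}, and our lower bound modifies Bene\v{s}' representation of the M/G/1 workload \cite{Benes}. The proof of Theorem~\ref{thm:transfer} uses the idea behind light-traffic and factorial moment expansions \cite{ReimanSimon,Blaszczyszyn}, which in our setting terminate.

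\section{Model, notation, and preliminaries}\label{sec:model}

For a non-negative random variable $Y$ we write $\overline F_Y(x)=\Pr(Y>x)$, and $f_Y^*(s)=\E[e^{-sY}]$ for its Laplace--Stieltjes transform (LST). The relation $Y\le_{\st}Y'$ means $\overline F_Y\le\overline F_{Y'}$, and $=_{\st}$ is equality in distribution. The variable $U$ is uniform on $[0,1]$ and independent of everything else. We put $(n)_k=n(n-1)\cdots(n-k+1)$. For a vector $q$ and an index set $J$, we put $q(J)=\sum_{j\in J}q_j$ and $q^J=\prod_{j\in J}q_j$.

\subsection{Sensors and streams}

There are $N\ge2$ streams, indexed by $[N]=\{1,\ldots,N\}$. The background of stream $i$ is $S_i=[N]\setminus\{i\}$. Stream $j$ is a stationary marked point process with generation times
\[
\cdots<\alpha_{j,0}<0\le\alpha_{j,1}<\alpha_{j,2}<\cdots,
\]
service times $H_{j,\ell}>0$, and rate $\lambda_j\in(0,\infty)$. Any dependence within a stream is allowed. Different streams are independent, so that almost surely (a.s.) no two packets are generated simultaneously.

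Let $G_j$ and $H_j$ be the inter-generation time and the service time of a typical packet, in the Palm sense. We assume that the load $\rho_j=\lambda_j\E[H_j]$ is finite, and put $\rho=\sum_j\rho_j$. The residual service time $\tH_j$ has density $\overline F_{H_j}/\E[H_j]$.

A stream is {\it $\tau$-spaced} if all its inter-generation times are at least $\tau$. It is {\it periodic} if they all equal one constant, in which case stationarity makes its phase uniform. Since $\alpha_{j,1}$ has density $\lambda_j\overline F_{G_j}\le\lambda_j$,
\begin{equation}\label{eq:residual}
\alpha_{j,1}\ge_{\st}U/\lambda_j,\quad\text{and}\quad
\E[\alpha_{j,1}]=\frac1{2\lambda_j}\ \text{only if stream $j$ is periodic.}
\end{equation}

\subsection{Queueing representation}

The server is FCFS, works at unit rate, and has an infinite buffer. For $S\subseteq[N]$, let $X_S[a,b]$ be the work generated in $[a,b]$ by the streams in $S$. For $\tau\in(0,\infty]$ define
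\[
V_S^\tau(t)=\sup_{0\le u<\tau}\bigl\{X_S[t-u,t]-u\bigr\}.
\]
We omit $\tau$ if it is infinite, $S$ if it is $[N]$, and $t$ if it is $0$. Thus $V(t)$ is the stationary workload, and $V_S(t)$ is the workload when only the streams in $S$ are present.

We assume throughout that the system is {\it stable}, i.e., that $V<\infty$ a.s. Otherwise all mean AoIs are infinite. For ergodic streams, $\rho<1$ is sufficient. Another sufficient condition, which allows $\rho=1$, comes from the implication
\begin{equation}\label{eq:window}
X[t,t+\tau)\le\tau\ \text{ for all }t\quad\Longrightarrow\quad V(t)=V^\tau(t)\ \text{ for all }t.
\end{equation}
Indeed, under its hypothesis, replacing $u\ge\tau$ by $u-\tau$ does not decrease $X[t-u,t]-u$.

\subsection{Age of Information}

Packet $\ell$ of stream $i$ is received at time $\beta_{i,\ell}=\alpha_{i,\ell}+V(\alpha_{i,\ell})$. The AoI
\[
A_i(t)=t-\sup\{\alpha_{i,\ell}:\beta_{i,\ell}\le t\}
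\]
is a stationary process, and $A_i$ denotes a variable with its marginal distribution. For periodic streams this distribution includes the average over the random phases; see also Remark~\ref{rem:jitter}. The following identity is known; cf.\ \cite{Champati,Parallel}.

\begin{lemma}\label{lem:dual}
$A_i=_{\st}\alpha_{i,1}+V(\alpha_{i,1})$.
\end{lemma}
\begin{proof}
We have $A_i(x)\le x$ if and only if some packet of stream $i$ generated at or after time $0$ is received by time $x$. Under FCFS this is the event $\beta_{i,1}\le x$.
\end{proof}

\subsection{A balance relation}

Let $\E_j$ denote Palm expectation with respect to stream $j$, under which this stream generates a packet with service time $H_j$ at time $0$. By independence, the other streams keep their stationary law under $\E_j$ and remain independent of stream $j$. We need Tak\'acs' formula together with a finite-horizon variant.

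\begin{lemma}\label{lem:balance}
For $S\subseteq[N]$, $\tau\in(0,\infty]$ and $x\ge0$,
\begin{equation}\label{eq:balance}
\Pr(V_S^\tau>x)\le\sum_{j\in S}\lambda_j\,\E_j\left[\int_0^{H_j}\id{V_S^\tau-H_j+y>x}\,\dd y\right],
\end{equation}
with equality if $\tau=\infty$. In particular, $\rho=\Pr(V>0)\le1$.
\end{lemma}
\begin{proof}
The process $Z(t)=V_S^\tau(t)$ is finite and stationary. Between jumps it decreases at unit rate while positive. If a packet with service time $H$ is generated at time $t$, then $Z(t)-H\le Z(t-)$. Its only other jumps are downward, and occur when a packet leaves the window of length $\tau$. For $\tau=\infty$ there are no such jumps, and $Z(t)-H=Z(t-)$.

Let $\varphi(v)=\min\{(v-x)^+,c\}$ with $c>0$. Summing over the packets $(t,H)$ generated in $(0,1]$ by the streams in $S$, we obtain
\[
\varphi(Z(1))-\varphi(Z(0))\le\sum_{(t,H)}\bigl\{\varphi(Z(t))-\varphi(Z(t)-H)\bigr\}-\int_0^1\id{x<Z(t)\le x+c}\,\dd t,
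\]
with equality if $\tau=\infty$. The left-hand side has mean zero. Campbell's formula \cite{BB} therefore gives
\[
\Pr(x<Z(0)\le x+c)\le\sum_{j\in S}\lambda_j\E_j\left[\int_0^{H_j}\id{x<Z(0)-H_j+y\le x+c}\,\dd y\right],
\]
again with equality if $\tau=\infty$. Let $c\to\infty$. For the last claim, take $x=0$ and note that $V\ge H_j$ under $\E_j$.
\end{proof}

\section{A universal lower bound on the AoI}\label{sec:bound}

We first describe the bound and state the result, and then turn to its proof.

Fix $S\subseteq[N]$. Draw independent labels $L_1,L_2,\ldots$, each equal to $j\in S$ with probability $\rho_j$ and blank with probability $1-\rho(S)$. Let $K_S$ be the largest $k\ge0$ such that $L_1,\ldots,L_k$ are {\it distinct} elements of $S$. With the $\tH_j$ independent of each other and of the labels, we define the {\it birthday sum}
\[
R_S=\tH_{L_1}+\cdots+\tH_{L_{K_S}}.
\]
Once label $j$ has been drawn, it acts as a blank. Hence $R_\emptyset=0$ and
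\begin{equation}\label{eq:R-rec}
\Pr(R_S>x)=\sum_{j\in S}\rho_j\,\Pr\bigl(\tH_j+R_{S\setminus\{j\}}>x\bigr),\qquad x\ge0,
\end{equation}
with independent summands on the right. Taking $R_{S_i}$ independent of stream $i$, we put
\[
A_i^\circ=\alpha_{i,1}+H_{i,1}+R_{S_i}.
\]

\begin{theorem}\label{thm:bound}
The following hold for every stable uncoordinated system and every $i\in[N]$.
\begin{itemize}
\item[(i)] $A_i\ge_{\st}A_i^\circ$.
\item[(ii)] Suppose that the service times of each stream $j$ are at most $\bar h_j$, and that all streams are $\tau$-spaced with $\tau\ge\sum_j\bar h_j$. Then $A_i=_{\st}A_i^\circ$.
\item[(iii)] Suppose that each stream $j$ is periodic with period $T_j$ and constant service time $h_j$, and that $\rho<1$. Then, for all $x$,
\[
0\le\overline F_{A_i}(x)-\overline F_{A_i^\circ}(x)\le\frac{e^{-\theta}}{1-e^{-(1-\rho)\theta}},
\qquad\theta:=\frac{(1-\rho)^2\min_jT_j^2}{2\sum_jh_j^2}.
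\]
\end{itemize}
\end{theorem}

Part (ii) is an insensitivity property: the AoI does not depend on the inter-generation times of the background streams beyond their means. In part (iii), $\theta$ grows linearly in $N$ if the load is fixed and the streams have comparable periods and comparable service times. The error is then exponentially small in $N$.

The core of the proof is the following comparison.

\begin{lemma}\label{lem:sandwich}
For every $S\subseteq[N]$ we have $V_S\ge_{\st}R_S$. If the streams in $S$ are $\tau$-spaced, then also $V_S^\tau\le_{\st}R_S$.
\end{lemma}
\begin{proof}
We use induction on $|S|$, the empty set being trivial. Under $\E_j$, deleting all packets of stream $j$ except the one at time $0$ gives
\[
V_S-H_j\ge V_{S\setminus\{j\}}.
\]
The right-hand side has its stationary law and is independent of $H_j$. Moreover, $\lambda_j\E[\int_0^{H_j}\phi(y)\,\dd y]=\rho_j\E[\phi(\tH_j)]$ for every $\phi\ge0$. The equality in Lemma~\ref{lem:balance} thus yields
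\[
\Pr(V_S>x)\ge\sum_{j\in S}\rho_j\,\Pr\bigl(\tH_j+V_{S\setminus\{j\}}>x\bigr),\qquad x\ge0,
\]
with independent summands. By the induction hypothesis and \eqref{eq:R-rec}, the right-hand side is at least $\Pr(R_S>x)$.

If stream $j$ is $\tau$-spaced, then under $\E_j$ it has no packet in $(-\tau,0)$, so that $V_S^\tau-H_j=V^\tau_{S\setminus\{j\}}$. Now \eqref{eq:balance} gives
\[
\Pr(V_S^\tau>x)\le\sum_{j\in S}\rho_j\,\Pr\bigl(\tH_j+V^\tau_{S\setminus\{j\}}>x\bigr),
\]
and the same induction applies with the inequalities reversed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Write $\alpha=\alpha_{i,1}$. The background is stationary and independent of stream $i$. Seen from time $\alpha$, it therefore has its stationary law and is still independent of stream $i$. Since $V(\alpha)\ge H_{i,1}+V_{S_i}(\alpha)$, part (i) follows from Lemmas~\ref{lem:dual} and~\ref{lem:sandwich}.

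If all streams are $\tau$-spaced, then $V^\tau(\alpha)=H_{i,1}+V^\tau_{S_i}(\alpha)$. Lemma~\ref{lem:sandwich} gives $\alpha+V^\tau(\alpha)\le_{\st}A_i^\circ$, and so
\begin{equation}\label{eq:gap}
0\le\overline F_{A_i}(x)-\overline F_{A_i^\circ}(x)\le\Pr\bigl(V(\alpha)>V^\tau(\alpha)\bigr).
\end{equation}
In case (ii), an interval $[t,t+\tau)$ contains at most one packet of each stream. The right-hand side of \eqref{eq:gap} then vanishes by \eqref{eq:window}. For case (iii) it is estimated in Appendix~\ref{app:error}.
\end{proof}

The transform and the mean of the birthday sum are explicit.

\begin{lemma}\label{lem:transform}
For $S\subseteq[N]$ and $s\ge0$,
\begin{align}
f^*_{R_S}(s)&=1-\sum_{j\in S}\rho_j\bigl(1-f^*_{\tH_j}(s)\bigr)\int_0^\infty e^{-t}\prod_{l\in S\setminus\{j\}}\bigl(1+t\rho_lf^*_{\tH_l}(s)\bigr)\,\dd t,\nonumber\\
\E[R_S]&=\sum_{\emptyset\ne J\subseteq S}(|J|-1)!\,\rho^J\sum_{j\in J}\E[\tH_j]
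=\sum_{j\in S}\frac{\lambda_j\E[H_j^2]}2\int_0^\infty e^{-t}\prod_{l\in S\setminus\{j\}}(1+t\rho_l)\,\dd t.\label{eq:ER}
\end{align}
\end{lemma}
\begin{proof}
For $I\subseteq S\setminus\{j\}$, the probability that label $j$ is counted in $R_S$ and is preceded by exactly the labels in $I$ equals $|I|!\,\rho^I\rho_j$. Apply this to $R_S$ itself, and to the telescoping sum
\[
1-e^{-sR_S}=\sum_{k=1}^{K_S}\bigl(1-e^{-s\tH_{L_k}}\bigr)\prod_{m<k}e^{-s\tH_{L_m}}.
\]
Then use $|I|!=\int_0^\infty t^{|I|}e^{-t}\,\dd t$.
\end{proof}

\begin{remark}\label{rem:poisson}
If repeated labels are counted too, and the sum is stopped only at the first blank, one obtains the M/G/1 workload \cite{Benes}. The variable $A_i^\circ$ then becomes the lower bound of \cite[Sec.~V]{IM}. Label $j$ occurs twice before the first blank with probability $\rho_j^2/(\rho_j+1-\rho(S_i))^2$. Hence that lower bound on $\overline F_{A_i}$, derived for Poisson background traffic, holds for arbitrary independent stationary streams up to an additive error of at most
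\[
\frac{1}{(1-\rho(S_i))^2}\sum_{j\ne i}\rho_j^2.
\]
When this quantity is small, no pacing of the background streams can bring the AoI appreciably below the Poisson bound.
\end{remark}

\section{Optimal uncoordinated generation}\label{sec:opt}

In this section the service time distributions are given, and we optimize over the generation processes. Let $A_i^{[T]}$ be the AoI of stream $i$ when all $N$ streams are periodic with period $T$ and have independent uniform phases. We drop the index $i$ if the service time distributions coincide. The main result is the following.

\begin{theorem}\label{thm:opt}
Suppose that all packets have the same constant service time $h$.
\begin{itemize}
\item[(i)] Every uncoordinated system satisfies
\[
\frac1N\sum_{i=1}^N\E[A_i]\ge\frac h2\bigl(N+1+Q(N)\bigr).
\]
Equality holds if and only if all streams are periodic with period $Nh$.
\item[(ii)] For every non-decreasing $g:[0,\infty)\to[0,\infty)$, the infimum of $\max_i\E[g(A_i)]$ over all stable uncoordinated systems equals
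\[
\inf_{T\ge Nh}\E\bigl[g(A^{[T]})\bigr].
\]
If $g$ is also convex, the same is true for the infimum of $N^{-1}\sum_i\E[g(A_i)]$.
\end{itemize}
\end{theorem}

The first statement of (ii) covers the violation probabilities $\Pr(A_i>x)$. To interpret (i), note that perfectly staggered sensors with period $Nh$ never wait, and achieve a mean AoI of $h(N/2+1)$. By \eqref{eq:residual} and $\rho\le1$, no stationary system does better on average, even with dependent streams. As $Q(N)=\sqrt{\pi N/2}-1/3+o(1)$ \cite{Knuth}, the cost of having no coordination is
\[
\frac h2\bigl(Q(N)-1\bigr)=h\left(\sqrt{\frac{\pi N}8}-\frac23+o(1)\right).
\]

We derive Theorem~\ref{thm:opt} from a comparison result that also covers unequal and random service times.

\begin{assumption}\label{asm:peak}
The service times of each stream $j$ are i.i.d., independent of its generation times, and at most $\bar h_j$. Moreover, $\sum_j\lambda_j\bar h_j\le1$.
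\end{assumption}

If each stream has a constant service time, then {\it every} stable system satisfies this assumption, by Lemma~\ref{lem:balance}. For random service times it is a constraint on the generation rates. Put $T^\star=\sum_j\bar h_j$. For $T\ge T^\star$, the system with common period $T$ is stable by \eqref{eq:window}, and Theorem~\ref{thm:bound}(ii) gives
\begin{equation}\label{eq:AT}
A_i^{[T]}=_{\st}UT+H_i+R_{S_i},\qquad\text{with }\rho_j=\E[H_j]/T,
\end{equation}
where the three terms are independent.

\begin{theorem}\label{thm:compare}
Consider a stable uncoordinated system that satisfies Assumption~\ref{asm:peak}.
\begin{itemize}
\item[(i)] If stream $i$ has the smallest rate, then $1/\lambda_i\ge T^\star$ and $A_i\ge_{\st}A_i^{[1/\lambda_i]}$.
\item[(ii)] If $\E[A_j]\le\E[A_j^{[T^\star]}]$ for all $j$, then all streams are periodic with period $T^\star$. In particular, the common period $T^\star$ is Pareto optimal among these systems.
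\item[(iii)] Suppose that all streams have the same service time distribution and the same bound $\bar h$. Let $T=\prod_j\lambda_j^{-1/N}$. Then $T\ge T^\star$, and for every non-decreasing convex $g$,
\[
\frac1N\sum_{i=1}^N\E[g(A_i)]\ge\E\bigl[g(A^{[T]})\bigr].
\]
\end{itemize}
\end{theorem}

The next lemma explains why the optimum lies at the shortest admissible period.

\begin{lemma}\label{lem:monotone}
For service times as in Assumption~\ref{asm:peak}, $\E[A_i^{[T]}]$ is strictly increasing in $T\ge T^\star$.
\end{lemma}
\begin{proof}
Put $q_j=\bar h_j/T$. Then $\rho_j\le q_j$, $\E[\tH_j]\le Tq_j/2$, and $q(S_i)<1$. Since $\rho^J$ is proportional to $T^{-|J|}$, \eqref{eq:ER} and \eqref{eq:AT} give
\[
\frac{\dd}{\dd T}\E\bigl[A_i^{[T]}\bigr]
=\frac12-\frac1T\sum_{J\subseteq S_i}|J|!\,\rho^J\sum_{j\in J}\E[\tH_j]
\ge\frac12-\frac12\sum_{J\subseteq S_i}|J|!\,q^J\,q(J).
\]
Draw labels from $S_i$ with probabilities $q_j$, and blanks with the remaining probability. The last sum is the probability that a label is repeated before the first blank. It is at most $q(S_i)<1$.
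\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By Theorem~\ref{thm:bound}(i) and \eqref{eq:residual}, every stream satisfies
\begin{equation}\label{eq:start}
A_i\ge_{\st}U/\lambda_i+H_i+R_{S_i},
\end{equation}
with independent terms.

(i) We have $\lambda_iT^\star\le\sum_j\lambda_j\bar h_j\le1$. By induction in \eqref{eq:R-rec}, $R_{S_i}$ is stochastically non-decreasing in each rate $\lambda_j$. Lowering all rates to $\lambda_i$ turns the right-hand side of \eqref{eq:start} into that of \eqref{eq:AT}.

(ii) Part (i) and Lemma~\ref{lem:monotone} force the smallest rate to be $1/T^\star$. Since $\sum_j\lambda_j\bar h_j\le1$, all rates then equal $1/T^\star$. Theorem~\ref{thm:bound}(i) now gives
\[
\E[A_j]\ge\E\bigl[A_j^{[T^\star]}\bigr]+\E[\alpha_{j,1}]-T^\star/2
\]
for each $j$. By \eqref{eq:residual}, every stream is periodic.

(iii) The inequality of arithmetic and geometric means (AM--GM) gives
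\begin{equation}\label{eq:amgm}
T\ge N\Big/\sum_j\lambda_j\ge N\bar h=T^\star.
\end{equation}
Write $1/\lambda_i=Te^{z_i}$, so that $\sum_iz_i=0$. Let $H$ have the common service time distribution, and let $\Sigma_k$ be the sum of $k$ independent copies of $\tH$, independent of $H$. Define
\[
g_k(z)=\E\bigl[g(UTe^z+H+\Sigma_k)\bigr],\qquad d_k(z)=g_k(z)-g_{k-1}(z).
\]
As $g$ is non-decreasing and convex, $d_k$ is non-negative and non-decreasing.

Put $p_k=(N-1)_k(\E[H]/T)^k$. In the system with common period $T$, the number $K$ of terms of the birthday sum satisfies $\Pr(K\ge k)=p_k$. Therefore
\[
\psi(z):=g_0(z)+\sum_{k=1}^{N-1}p_kd_k(z)=\E\bigl[g(UTe^z+H+\Sigma_K)\bigr]
\]
is convex, and $\psi(0)=\E[g(A^{[T]})]$.

In the given system, $\Pr(K_{S_i}\ge k)$ is the sum of $\rho_{j_1}\cdots\rho_{j_k}$ over the $(N-1)_k$ tuples of distinct elements of $S_i$. By AM--GM,
\[
\Pr(K_{S_i}\ge k)\ge(N-1)_k\Bigl(\prod_{j\ne i}\rho_j\Bigr)^{k/(N-1)}=p_k\,e^{kz_i/(N-1)}.
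\]
For $a>0$ and $z$ of either sign, $(e^{az}-1)d_k(z)\ge(e^{az}-1)d_k(0)\ge az\,d_k(0)$. Hence \eqref{eq:start} yields
\begin{align*}
\E[g(A_i)]&\ge g_0(z_i)+\sum_{k=1}^{N-1}\Pr(K_{S_i}\ge k)\,d_k(z_i)\\
&\ge\psi(z_i)+\sum_{k=1}^{N-1}p_k\bigl(e^{kz_i/(N-1)}-1\bigr)d_k(z_i)
\ \ge\ \psi(z_i)+z_i\sum_{k=1}^{N-1}\frac{k\,p_kd_k(0)}{N-1}.
\end{align*}
On averaging over $i$ the linear terms cancel, and Jensen's inequality gives $N^{-1}\sum_i\psi(z_i)\ge\psi(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Every stable system satisfies Assumption~\ref{asm:peak}, with $T^\star=Nh$. Part (ii) thus follows from Theorem~\ref{thm:compare}(i) and (iii).

For part (i) we may assume stability. Theorem~\ref{thm:compare}(iii) and Lemma~\ref{lem:monotone} show that the average mean AoI is at least $\E[A^{[Nh]}]$. By \eqref{eq:ER} and \eqref{eq:AT},
\[
\E\bigl[A^{[Nh]}\bigr]=\frac{Nh}2+h+\frac h2\sum_{k=1}^{N-1}\frac{(N-1)_k}{N^k}=\frac h2\bigl(N+1+Q(N)\bigr).
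\]
If this value is attained, then $T=Nh$ in \eqref{eq:amgm}, so that all rates equal $1/(Nh)$. By Theorem~\ref{thm:compare}(i), each $\E[A_j]$ is then at least $\E[A^{[Nh]}]$, and hence equal to it. Theorem~\ref{thm:compare}(ii) shows that all streams are periodic.
\end{proof}

\begin{remark}\label{rem:jitter}
With exactly equal periods the phases never change, so the time-average AoI depends on their realization. This can be avoided by using i.i.d.\ inter-generation times that are uniform on $[Nh,(1+\eta)Nh]$. The system is then ergodic, and Theorem~\ref{thm:bound}(ii) still applies. Its time-average AoI is a.s.\ constant and tends to the optimum \eqref{eq:main} as $\eta\downarrow0$.
\end{remark}

\section{Exact formula for a fast tagged stream}\label{sec:transfer}

Theorem~\ref{thm:bound}(ii) requires all streams to be widely spaced. We now fix a tagged stream $i$ and let it send many packets per background period. Put $n=N-1$.

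For $\nu\in[0,\infty)^{S_i}$, the {\it Poisson model} is obtained by replacing each background stream $j$ by a Poisson stream with rate $\nu_j$ and i.i.d.\ service times distributed as $H_j$. Let $\Phi_g(\nu)$ be the value of $\E[g(A_i)]$ in that model, and put $|\nu|=\sum_j\nu_j$. If the tagged stream is renewal with independent i.i.d.\ service times, the Poisson model is the GI+M/GI+GI/1 queue. For $g(x)=e^{-sx}$, the function $\Phi_g$ is then given in \cite[Sec.~IV]{IM}.

Suppose that a function $\Phi$ equals a polynomial of degree at most $n$, up to an error $O(|\nu|^{n+1})$ as $|\nu|\downarrow0$. This polynomial is unique. With $c_J$ its coefficient of $\nu^J$, the {\it multilinear part} of $\Phi$ is
\[
\M\Phi=\sum_{J\subseteq S_i}c_J\lambda^J.
\]
That is, we discard all monomials in which some rate occurs twice, and insert the true rates.

\begin{theorem}\label{thm:transfer}
Suppose that each background stream $j$ is $\tau$-spaced with service times at most $\bar h_j$, and that a.s.
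\begin{equation}\label{eq:cond}
X_{\{i\}}[t,t+\tau)+\sum_{j\ne i}\bar h_j\le\tau\qquad\text{for all }t.
\end{equation}
Let $g$ be bounded and measurable, or let $g(x)=x$ and $\E[\alpha_{i,1}]<\infty$. Then $\M\Phi_g$ is well defined, and
\[
\E[g(A_i)]=\M\Phi_g.
\]
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. Under \eqref{eq:cond}, the Poisson model thus determines the exact answer even where it is a poor approximation. For $n$ identical background streams with period $T$, the rule is to expand in powers of the total rate $|\nu|$ and to replace $|\nu|^m$ by $(n)_m/T^m$. In Appendix~\ref{app:explicit} this leads to the following formula.

\begin{corollary}\label{cor:explicit}
Let the tagged stream have period $T_0$ and constant service time $h_0$. Let the $n$ background streams have period $T$ and constant service time $h$. If $\lceil T/T_0\rceil h_0+nh\le T$, then, with $b_{k,m}=kh_0+mh$,
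\begin{align*}
\E[A_i]={}&\frac{T_0}2+h_0+\frac h2\sum_{m=1}^n(n)_m\Bigl(\frac hT\Bigr)^m\\
&+\frac{h_0}{T^n}\sum_{1\le k<T/T_0}(T-b_{k,n})\sum_{m=1}^n\binom nm b_{k,m}^{\,m-1}(T-b_{k,m})^{n-m-1}(b_{k,m}-kT_0)^+.
\end{align*}
\end{corollary}

The first line is $\E[A_i^\circ]$, and the second is the delay that the tagged stream inflicts on itself. The condition of the corollary holds whenever $\rho\le1-h_0/T$. If $T/T_0$ is an integer, it holds for all $\rho\le1$.

\section{Numerical illustrations}\label{sec:num}

All service times in this section equal $1$, and all values are evaluations of the formulas above or of those in \cite{IM}. Table~\ref{tab:opt} compares the optimum \eqref{eq:main} with perfect staggering.

\begin{table}[h]
\centering
\caption{Minimal mean AoI, averaged over the $N$ sensors.}\label{tab:opt}
\begin{tabular}{l|ccccc}
$N$&2&3&5&10&100\\\hline
Perfectly staggered&2&2.5&3.5&6&51\\
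Uncoordinated&2.250&2.944&4.255&7.330&56.605
\end{tabular}
\end{table}

Table~\ref{tab:bg} concerns a periodic tagged stream and a background load of $0.9$. Here the generation rate proposed in \cite[Sec.~VII]{IM} for Poisson background traffic corresponds to $T_0=20$. If the background in fact consists of $9$ or $18$ periodic streams, halving this period lowers the mean AoI by more than a third. At that operating point the Poisson model is unstable.

\begin{table}[h]
\centering
\caption{Mean AoI of a periodic tagged stream at background load $0.9$.}\label{tab:bg}
\begin{tabular}{l|cc}
Background&$T_0=20$&$T_0=10$\\\hline
$9$ streams of period $10$ (Corollary~\ref{cor:explicit})&12.33&7.33\\
$18$ streams of period $20$ (Corollary~\ref{cor:explicit})&12.76&8.11\\
Poisson (bounds of \cite[Sec.~V]{IM})&between 15.5 and 20.5&$\infty$
\end{tabular}
\end{table}

\section{Discussion and concluding remarks}\label{sec:conc}

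Independence alone forces a certain amount of queueing on streams that share a FCFS server, and Theorem~\ref{thm:bound} quantifies it. For a fixed packet size, this identifies the $N*$D/D/1 queue at load one as the unique uncoordinated system with minimal average mean AoI (Theorem~\ref{thm:opt}). Theorem~\ref{thm:transfer} converts results for Poisson background traffic into exact results for finitely many background streams, under the window condition \eqref{eq:cond}.

The lower bound holds for all service time distributions, but our exactness and optimality results need bounded service times. We have not determined the optimum for exponential service times. For unequal packet sizes or weights we have found one Pareto optimal point, and the rest of the frontier is open. Finally, \eqref{eq:cond} excludes tagged streams that can bring unbounded work in a window, such as those with Erlang inter-generation times. For such streams, the exact analysis under periodic background traffic asked for in \cite{IM} remains open.

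\appendices

\section{Proof of Theorem~\ref{thm:bound}(iii)}\label{app:error}

We apply \eqref{eq:gap} with $\tau=\min_jT_j$. Put $\varepsilon=1-\rho$, $r=\rho(S_i)$ and $Y(u)=X_{S_i}[\alpha-u,\alpha]$. We have $V^\tau(\alpha)\ge h_i$ and $X_{\{i\}}[\alpha-u,\alpha]\le h_i+\rho_iu$. Hence $V(\alpha)>V^\tau(\alpha)$ implies that $Y(u)>(r+\varepsilon)u$ for some $u\ge\tau$.

Let $u_m=\tau(1+m\varepsilon/2)$ for $m\ge0$. If this $u$ lies in $[u_m,u_{m+1}]$, then
\[
Y(u_{m+1})-ru_{m+1}>\varepsilon u_m-\varepsilon\tau/2\ge\varepsilon u_m/2.
\]
The variable $Y(u_{m+1})$ has mean $ru_{m+1}$. It is a sum of independent terms, of which the $j$th a.s.\ lies in an interval of length $h_j$. By Hoeffding's inequality \cite{Hoeffding}, the displayed event has probability at most
\[
\exp\Bigl(-\frac{\varepsilon^2u_m^2}{2\sum_jh_j^2}\Bigr)\le e^{-\theta(1+m\varepsilon)}.
\]
Summing over $m\ge0$ completes the proof.\qed

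\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Write $\alpha=\alpha_{i,1}$, and say that a packet generated at time $\alpha-u$ has {\it lag} $u$. In both the true system and the Poisson model, the background seen from $\alpha$ has its stationary law and is independent of the tagged stream.

For $I\subseteq S_i$ and $u_I\in[0,\infty)^I$, consider a background that consists of exactly one packet of each stream $j\in I$, with lag $u_j$ and an independent service time $H_j$. Let $\pi(u_I)$ be the resulting value of $\E[g(\alpha+V(\alpha))]$. By \eqref{eq:cond} and \eqref{eq:window}, $V(\alpha)=V^\tau(\alpha)$ for every such background. Deleting a packet with lag at least $\tau$ therefore does not change $\pi$. It follows that
\[
c_J:=\int_{[0,w)^J}\sum_{I\subseteq J}(-1)^{|J\setminus I|}\pi(u_I)\,\dd u_J
=\sum_{I\subseteq J}(-w)^{|J\setminus I|}\int_{[0,w)^I}\pi(u_I)\,\dd u_I
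\]
does not depend on $w\ge\tau$, because the first integrand vanishes as soon as some $u_j\ge\tau$.

\medskip\noindent{\it The true system.} Here too $V(\alpha)=V^\tau(\alpha)$. Stream $j$ has at most one packet with lag in $[0,\tau)$. By Campbell's formula, it has one with lag in $\dd u$ and service time in $\dd y$ with probability $\lambda_j\,\dd u\,\Pr(H_j\in\dd y)$. Lemma~\ref{lem:dual} and independence give
\begin{equation}\label{eq:true}
\E[g(A_i)]=\sum_{I\subseteq S_i}\lambda^I\prod_{j\in S_i\setminus I}(1-\lambda_j\tau)\int_{[0,\tau)^I}\pi(u_I)\,\dd u_I=\sum_{J\subseteq S_i}c_J\lambda^J.
\end{equation}

\medskip\noindent{\it The Poisson model with a finite horizon.} For $w\ge\tau$, put $\Phi^w_g(\nu)=\E[g(\alpha+V^w(\alpha))]$. Condition on the numbers of packets of each stream with lag below $w$. This writes $\Phi_g^w(\nu)$ as $e^{-w|\nu|}$ times a power series, in which $\nu^I$ has coefficient $\int_{[0,w)^I}\pi(u_I)\,\dd u_I$. The series converges everywhere, since the conditional expectations grow at most linearly in the numbers of packets. Thus $\Phi_g^w$ is entire, and its coefficient of $\nu^J$ is $c_J$.

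\medskip\noindent{\it Removing the horizon.} Put $B=\sum_{j\ne i}\bar h_j$, $\kappa=\lceil\tau/B\rceil$ and $w=(\kappa+n)\tau$. Let $M_m$ be the number of background packets with lag below $m\tau$, which is Poisson with mean $m\tau|\nu|$. For $(m-1)\tau\le u<m\tau$, condition \eqref{eq:cond} gives
\[
X[\alpha-u,\alpha]-u\le m(\tau-B)+BM_m-(m-1)\tau\le B(M_m-m+\kappa).
\]
Hence
\[
0\le V(\alpha)-V^w(\alpha)\le B\sum_{m>\kappa+n}(M_m-m+\kappa)^+.
\]
The sum is integer valued. Since $(M-k)^+\le\binom M{k+1}$ for integers $M,k\ge0$, its mean is at most
\[
\sum_{m>\kappa+n}\frac{(m\tau|\nu|)^{m-\kappa+1}}{(m-\kappa+1)!}.
\]
This series converges for $e\tau|\nu|<1$ and is $O(|\nu|^{n+1})$. So the Poisson model is stable for small $|\nu|$, and both $\Pr(V(\alpha)\ne V^w(\alpha))$ and $\E[V(\alpha)-V^w(\alpha)]$ are $O(|\nu|^{n+1})$. Consequently $\Phi_g=\Phi_g^w+O(|\nu|^{n+1})$, and $\M\Phi_g$ equals \eqref{eq:true}.\qed

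\section{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

Condition \eqref{eq:cond} holds with $\tau=T$, and the hypothesis implies $T_0>h_0$. Write $v=|\nu|$. Let $\Theta(x)$ be the time that an M/D/1 queue with arrival rate $v$ and service time $h$ needs to empty from workload $x$.

We use the decomposition of Hooke and Ott \cite{Hooke,Ott}, as stated in \cite[Sec.~IV]{IM}. It implies that the mean waiting time of a tagged packet in the Poisson model is
\[
\frac{vh^2}{2(1-vh)}+(1-vh)\,\E[W_\star],
\]
where $W_\star$ is the stationary waiting time in the queue with inter-arrival time $T_0$ and i.i.d.\ service times distributed as $\Theta(h_0)$. Lemma~\ref{lem:dual} and Spitzer's formula for $\E[W_\star]$, also stated there, show that the mean AoI in the Poisson model is
\begin{equation}\label{eq:poissonmean}
\frac{T_0}2+h_0+\frac h2\sum_{m\ge1}(vh)^m+(1-vh)\sum_{k\ge1}\frac1k\,\E\bigl[(\Theta(kh_0)-kT_0)^+\bigr].
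\end{equation}
The distribution of $\Theta$ is given by the Borel--Tanner formula \cite{Takacs}:
\[
\Pr\bigl(\Theta(kh_0)=b_{k,m}\bigr)=kh_0\,b_{k,m}^{\,m-1}\frac{v^me^{-vb_{k,m}}}{m!},\qquad m\ge0.
\]
The pair $(k,m)$ contributes to \eqref{eq:poissonmean} only if $k(T_0-h_0)<mh$. For each $m$ there are thus $O(m)$ contributions, each with $b_{k,m}=O(m)$. As $m!\ge(m/e)^m$, the terms with $m>n$ add up to $O(v^{n+1})$ and do not affect the multilinear part.

For $m\le n$, the hypothesis gives $mh\le\lceil T/T_0\rceil(T_0-h_0)$. So only $k<T/T_0$ contributes, and for these $k$ we have $b_{k,m}<T$. From $\M[v^m]=(n)_m/T^m$ and the binomial theorem,
\[
\M\bigl[v^me^{-vb}\bigr]=\frac{(n)_m}{T^n}(T-b)^{n-m},
\]
and therefore
\[
\M\bigl[(1-vh)v^me^{-vb_{k,m}}\bigr]=\frac{(n)_m}{T^n}(T-b_{k,m})^{n-m-1}(T-b_{k,n}).
\]
Inserting this into \eqref{eq:poissonmean} and applying Theorem~\ref{thm:transfer} proves the corollary.\qed

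\end{document}
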